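# The Root-Mean-Square Delay Sets the Optimal Rate of Distributed Nash Equilibrium Seeking in High-Dimensional Monotone Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies monotone games in which the partial gradient of player $i$ is $\ell_i$-Lipschitz and messages of unrestricted size travel over an arbitrary sequence of directed graphs. To each sequence we attach an effective time $T$, governed by a root mean square of the players' delays. We give a deterministic algorithm that knows nothing about the graphs. Once $T\ge 10/\min_i\ell_i$, it provides each player with an estimate of the joint action whose gap is $O(1/T)$, and whose error is $e^{-\Omega(\mu T)}$ if the game is restricted $\mu$-strongly monotone. On every sequence, the gap and the exponent are optimal up to absolute constants, even among randomized algorithms that know the sequence in advance. The lower bounds use high-dimensional actions and require that no player account for more than a quarter of $\sum_i\ell_i^2$. The second one also requires that $\min_i\ell_i/\mu$ exceed an absolute constant. Under these conditions, for $n$ players with a common condition number $\gamma$ on a fixed strongly connected graph, the optimal time constant is $\Theta(\gamma\sqrt n\,\bar d)$, where $\bar d$ is the root-mean-square distance.

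## 1 Introduction

Nash equilibria of a convex game are the solutions of a variational inequality for its pseudo-gradient [2]. With full information, a monotone Lipschitz problem of this kind can be solved at the rate $O(1/k)$ [3]. Under restricted strong monotonicity, operator extrapolation converges geometrically, with a time constant proportional to the condition number [4].

In a network, a player can evaluate only its own partial gradient and learns everything else from its neighbors. Geometric rates are known for fixed graphs [5] and for time-varying graphs with uniform connectivity [6,7]. Tatarenko and Nedić [1] combined operator extrapolation with consensus on a fixed undirected graph. For $n$ players with $L$-Lipschitz partial gradients and $\gamma=L/\mu$, they obtained the time constant $O(\gamma^2n^2)$. For merely monotone games they obtained the rate $O(k^{-1/2+\epsilon})$. They left two questions open: general communication topologies, and lower bounds.

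A simple baseline is to run a centralized method through a synchronizer [8], so that every step waits for every player. The pseudo-gradient is $\sqrt nL$-Lipschitz, so this gives the time constant $O(\gamma\sqrt nD)$ on a graph of diameter $D$. Censor and Shehu [9] proved that waiting is optimal when all operator values suffer one common delay. Luo, Rodomanov and Stich [10] determined the communication cost of two-player saddle problems among gradient-span methods, and gave upper bounds for more players. Neither result determines what is possible on a given network.

We answer both questions of [1], for its class of games and for each individual sequence of directed graphs. We define an effective time $T$ for every player and every round, and prove the following.

* For $T\ge10/\min_i\ell_i$, one algorithm attains the gap $O(R^2/T)$ on action sets of radius $R$, and the error $e^{-\Omega(\mu T)}$ under restricted strong monotonicity. It does not know the graphs, the horizon, or $\mu$.
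* No algorithm improves the gap or the exponent by more than an absolute factor. These bounds need high-dimensional actions and $\max_i\ell_i^2\le\frac14\sum_i\ell_i^2$. The bound on the exponent also needs $\min_i\ell_i/\mu$ above an absolute constant.

In particular, waiting for the slowest player can lose a factor of order $\sqrt n$, while knowing the network in advance is worth only a constant. We count communication rounds and do not limit message sizes. The guarantees concern each player's estimate of the joint action.

The upper bound rests on a step rule that constrains only the mean square of the current delays. Its stability comes from pulling the iterate back toward the points on which reports are still missing. The lower bound turns the same delays into an electrical network, whose current defines a hard game.

Several tools are borrowed. Quorum-based logical time and random priorities appear in [11], and the common-core argument in [12]. Step sizes adapted to the largest current delay are studied in [13]. Replacing missing gradients by predictions follows [14], and virtual iterates follow [15]. Hiding a hard problem in random directions follows [16]. Related lower bounds for minimization, over networks and under arbitrary computation speeds, are in [17,18].

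**Notations.** We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. Vector norms are Euclidean and matrix norms are spectral. The matrix $|B|$ consists of the absolute values of the entries of $B$, and $\operatorname{sym}B=(B+B^{\mathrm T})/2$. The projection onto $\Omega$ is $\mathcal P_\Omega$. The letters $c,C$ in bounds denote positive absolute constants.

## 2 Distributed Learning over Arbitrary Networks

Player $i\in[n]$ has an action set $\Omega_i$ in a Euclidean space and a cost function $J_i$. Let $\Omega=\prod_i\Omega_i$, $F_i=\nabla_iJ_i$ and $F=(F_1,\dots,F_n)$.

**Assumption 1.** Each $\Omega_i$ is convex and compact, and $J_i$ is convex and continuously differentiable in $x_i$. All players know the sets $\Omega_j$ and a point $x^0\in\Omega$ with $\|x-x^0\|\le R$ on $\Omega$.

**Assumption 2.** There are known constants $\ell_i>0$ with $\|F_i(x)-F_i(y)\|\le\ell_i\|x-y\|$ on $\Omega$.

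The Lipschitz assumption of [1] gives Assumption 2 with $\ell_i=(L_i^2+L_{-i}^2)^{1/2}$. We put
$$\ell_{\min}=\min_i\ell_i,\qquad h=1/\|\ell\|,\qquad \pi_i=\ell_i^2/\|\ell\|^2,$$
and call $\pi(S)=\sum_{i\in S}\pi_i$ the *weight* of a set of players.

A Nash equilibrium is a point $x^*\in\Omega$ with $\langle F(x^*),x-x^*\rangle\ge0$ on $\Omega$. If $F$ is monotone on $\Omega$, we measure accuracy by the gap function
$$g(y)=\max_{x\in\Omega}\langle F(x),y-x\rangle .$$
It is nonnegative on $\Omega$ and vanishes exactly at the equilibria. We use the distance to $x^*$ if $F$ is *restricted strongly monotone*, that is,
$$\langle F(x)-F(x^*),x-x^*\rangle\ge\mu\|x-x^*\|^2\quad\text{for all }x\in\Omega. \tag{1}$$

Fix a sequence $\mathcal G_1,\mathcal G_2,\dots$ of directed graphs on $[n]$.

**Definition 1.** In round $r$ of a *distributed algorithm*, each player $i$ chooses a batch of points of $\Omega$, evaluates $F_i$ at them, and sends arbitrary messages along the arcs of $\mathcal G_r$. After each round it holds an estimate $y\in\Omega$ of the joint action. All choices are measurable functions of the player's information and of a shared random seed. The batch size has a finite bound that does not depend on the dimensions of the actions.

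Extra local steps are covered by inserting graphs with no arcs.

An *event* $(j,s)$ is round $s$ of player $j$. Let $\rho_i(j,s)$ be the first round at whose start player $i$ can have received what $j$ learned in round $s$. In particular, $\rho_j(j,s)=s+1$. We say that $(j,s)$ *precedes* $(i,r)$, written $(j,s)\prec(i,r)$, if $\rho_i(j,s)\le r$. This relation is transitive.

**Assumption 3.** All arrival times $\rho_i(j,s)$ are finite.

This does not restrict statements about the first $k$ rounds, since the later graphs can be replaced by complete ones.

A player enters a new *level* when it has heard that two thirds of the weight entered the previous one. Formally, $r_0(i)=1$ and
$$r_{m+1}(i)=\min\big\{r:\ \pi\{j:(j,r_m(j))\prec(i,r)\}\ge\tfrac23\big\}.$$
We abbreviate the event $(i,r_m(i))$ by $[i,m]$. Let $a_i(m)$ be the largest $a\in\{1,\dots,m-1\}$ with
$$\pi\{j:[i,a]\prec[j,m]\}>\tfrac13,$$
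and let $a_i(m)=0$ if there is none. This is the newest level of player $i$ that is widely known at level $m$. It is nondecreasing in $m$.

**Definition 2.** Let $\sigma_0=0$, and let $\sigma_m$ be the largest solution of
$$\sum_{i=1}^n\ell_i^2\big(\sigma_m-\sigma_{a_i(m)}\big)^2=1. \tag{2}$$
The level of player $i$ after $k$ rounds is $M_i(k)=\max\{m:r_m(i)\le k+1\}$. Its *effective time* is $T_i(k)=\sigma_{M_i(k)+1}$.

Thus the clock $\sigma$ runs as fast as it can while the delays $\theta_i(m)=\sigma_m-\sigma_{a_i(m)}$ have $\pi$-weighted root mean square $h$. By induction, the left side of (2) is at most $1$ when $\sigma_m$ is replaced by $\sigma_{m-1}$. Hence $\sigma_m$ exists, and
$$0\le\sigma_m-\sigma_{m-1}\le h,\qquad \theta_i(m)\le1/\ell_i. \tag{3}$$

## 3 Algorithm Development

### 3.1 Extrapolation with Pull-Back

A *chain of generation $t$* is a list of states $(x^l,c^l,\omega^l,s_l)$, $l=0,\dots,t$. Here $x^l\in\Omega$ is a joint action, $c^l$ is an auxiliary vector, $\omega^l$ is a vector of weights on the indices $1,\dots,l$, and $s_l$ is a clock reading. We put $w_l=s_l-s_{l-1}$ and pad weight vectors with zeros. Every chain starts with $(x^0,x^0,0,0)$.

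A player extends a chain of generation $t-1$ as follows.

> **Extension step**
>
> 1. If some $F_i(x^0)$ is still unknown, set $s_t=0$. Otherwise, let $q_i$ be the largest $q\le t-1$ such that $F_i(x^0),\dots,F_i(x^q)$ are known. Let $s_t$ be the largest $s$ with $\sum_i\ell_i^2(s-s_{q_i})^2\le\frac1{36}$.
> 2. If $w_t=0$, repeat the last state, put $p_l=\mathbf 1_{l=t-1}$, and stop.
> 3. Put $\tau_i=s_t-s_{q_i}$ and $\alpha_i=w_t/\tau_i\in(0,1]$. For $0\le l<t$, set
> $$p_l=6w_t\sum_i\ell_i^2\big(2\tau_i\mathbf 1_{l=q_i}+w_l\mathbf 1_{l>q_i}\big). \tag{4}$$
> Then increase $p_{t-1}$ so that $\sum_lp_l=1$.
> 4. Form $(\bar x,\bar c,\bar\omega)=\sum_lp_l(x^l,c^l,\omega^l)$. For every $i$, set
> $$\begin{aligned}\hat z_i&=\bar c_i-\sum_l\bar\omega_lF_i\big(x^{\min\{l,q_i\}}\big),\\ x_i^t&=\mathcal P_{\Omega_i}\Big\{\frac{\bar x_i+\alpha_i\hat z_i-w_tF_i(x^{q_i})}{1+\alpha_i}\Big\},\\ c_i^t&=\bar c_i+w_tF_i(x^{q_i})-\alpha_i(\hat z_i-x_i^t).\end{aligned}$$
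> Obtain $\omega^t$ from $\bar\omega$ by giving index $t$ the weight $w_t$.

In the protocol below, knowledge only grows along a chain. So the indices $q_i$ do not decrease, and $w_t\ge0$. The weights (4) sum to at most $18w_t\sum_i\ell_i^2\tau_i\le\frac12$, so Step 3 is well defined.

The weights $p_l$ return part of the state to earlier points of the chain. This undoes at most half of the new step, because
$$\sum_lp_l(s_{t-1}-s_l)\le18w_t\sum_i\ell_i^2\tau_i^2\le\frac{w_t}2. \tag{5}$$

### 3.2 The Network Protocol

Any player may be cut off without warning, so no player is made responsible for the chain. Instead, everyone extends a chain that is certain to become known to all.

> **Algorithm 1: Quorum Extrapolation Method**
>
> In every round, player $i$ does the following.
>
> 1. It records the levels that it enters.
> 2. For each newly entered level $3t$ with $t\ge1$, it picks a player $j$ that is *confirmed*, meaning
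> $$\pi\{j':[j,3t-3]\prec[j',3t-1]\prec[i,3t]\}>\tfrac13 .$$
> It builds its own chain of generation $t$ by extending $j$'s chain of generation $t-1$.
> 3. It evaluates $F_i$ at all new points of the chains known to it.
> 4. It forwards all its records, including those received from others.
>
> Its estimates are the last point $x^t$ of its newest chain and the average $\tilde x^t=\sum_l\omega^t_lx^l/\sum_l\omega^t_l$ (or $x^0$, while the weights vanish).

Levels and confirmations can be read off the received records. Lemma 1(iv) below shows that a confirmed player always exists.

**Remark 1.** Algorithm 1 uses $O(n)$ evaluations per player and round on average. Appendix C gives a randomized variant in which each player makes at most $k$ evaluations in $k$ rounds, in expectation.

## 4 Analysis

We first collect the properties of the levels and of the clock.

**Lemma 1.** *Under Assumption 3 the following hold.*

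*(i) $m+1\le r_m(i)\le r_{m+1}(i)$, and $r_a(i)\le\rho_i[j,m]$ whenever $a\le m$.*

*(ii) $\pi\{j:r_{m+1}(i)\le\rho_i[j,m]\}>1/3$.*

*(iii) An event that precedes $[j,m]$ for a set of players $j$ of weight above $1/3$ precedes $[i,m+1]$ for every $i$.*

*(iv) The set $\mathcal C_m=\{j:[j,m]\prec[i,m+2]\text{ for all }i\}$ has weight at least $1/2$. Every player entering level $3t$ confirms every $j\in\mathcal C_{3t-3}$.*

*Proof.* The first claim in (i) follows by induction. For the second, if $[j,m]\prec(i,r)$, then the events that let $j$ enter level $m$ also precede $(i,r)$. So $r_m(i)\le r$.

Claim (ii) is the minimality of $r_{m+1}(i)$. Claim (iii) holds because a set of weight above $1/3$ meets every set of weight at least $2/3$.

For (iv), let $\beta_j=\pi\{i:[j,m]\prec[i,m+1]\}$. Then $\sum_j\pi_j\beta_j\ge2/3$, so $\beta_j>1/3$ on a set of weight at least $1/2$. By (iii), this set lies in $\mathcal C_m$. The last assertion follows from the definition of $r_{3t}(i)$. ∎

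**Lemma 2.** *Let $s_0\le\dots\le s_t$ and $q_i\le t-1$, where $s_t$ is the largest $s$ with $\sum_i\ell_i^2(s-s_{q_i})^2\le\eta^2$. Let $\chi$ be a nondecreasing sequence with $\chi_l\le s_l$ for $l\in\{t-1,q_1,\dots,q_n\}$. If $\chi_t=\chi_{t-1}$ or $\sum_i\ell_i^2(\chi_t-\chi_{q_i})^2\le\eta^2$, then $\chi_t\le s_t$.*

*Proof.* We may assume $\chi_t>s_{t-1}$, so the second alternative holds. Then $0\le\chi_t-s_{q_i}\le\chi_t-\chi_{q_i}$, and $s=\chi_t$ is feasible. ∎

The next proposition is the main tool for the upper bounds. Along a chain, define
$$z^t=c^t-\sum_l\omega_l^tF(x^l),\qquad V_t(x)=\tfrac12\|z^t-x\|^2+\tfrac12\|x^t-x\|^2 .$$
The point $z^t$ involves gradients that may not have been reported yet. It is used only in the analysis.

**Proposition 1.** *Under Assumptions 1 and 2, for every chain, every $t\ge1$ and every $x\in\Omega$,*
$$w_t\langle F(x^t),x^t-x\rangle+3\ell_{\min}w_t\|z^t-x^t\|^2+V_t(x)\le\sum_{l<t}p_lV_l(x). \tag{6}$$

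*Proof.* The case $w_t=0$ is trivial. Let $w_t>0$, put $\bar z=\sum_lp_lz^l$, and define
$$Q_i=\sum_{q_i<l<t}\bar\omega_l\big(F_i(x^l)-F_i(x^{q_i})\big)+\tau_i\big(F_i(x^t)-F_i(x^{q_i})\big).$$
The sum over $l$ equals $\hat z_i-\bar z_i$. Step 4 gives
$$z_i^t=\bar z_i-\alpha_i(\hat z_i-x_i^t)-w_t\big(F_i(x^t)-F_i(x^{q_i})\big), \tag{7}$$
and therefore $z_i^t-x_i^t=(1-\alpha_i)(\bar z_i-x_i^t)-\alpha_iQ_i$. Using convexity of the squared norm and multiplying by $1+\alpha_i$, we get
$$(1+\alpha_i)\|z_i^t-x_i^t\|^2\le\|\bar z_i-x_i^t\|^2+2\alpha_i\|Q_i\|^2. \tag{8}$$

By induction, $0\le\bar\omega_l\le w_l$. Also $\sum_{q_i<l<t}w_l\le\tau_i$. Assumption 2 and the triangle inequality through $x^t$ give
$$\|Q_i\|\le\ell_i\Big(\sum_{q_i<l<t}w_l\|x^l-x^t\|+2\tau_i\|x^{q_i}-x^t\|\Big).$$
The coefficients in parentheses sum to at most $3\tau_i$. By Cauchy–Schwarz and (4),
$$\sum_i2\alpha_i\|Q_i\|^2\le\sum_lp_l\|x^l-x^t\|^2 .$$
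Moreover, $\alpha_i\ge6\ell_{\min}w_t$, because $\ell_i\tau_i\le1/6$. Summing (8) over $i$ yields
$$(1+6\ell_{\min}w_t)\|z^t-x^t\|^2\le\|\bar z-x^t\|^2+\sum_lp_l\|x^l-x^t\|^2. \tag{9}$$

Let $\xi_i=\bar x_i+\alpha_i\hat z_i-w_tF_i(x^{q_i})-(1+\alpha_i)x_i^t$. The projection property gives $\langle\xi,x^t-x\rangle\ge0$ on $\Omega$. By (7),
$$z^t+x^t=\bar z+\bar x-w_tF(x^t)-\xi .$$
Consequently the expression
$$\langle w_tF(x^t)+\xi,x^t-x\rangle+V_t(x)-\tfrac12\|\bar z-x\|^2-\tfrac12\sum_lp_l\|x^l-x\|^2$$
does not depend on $x$. By (9), its value at $x=x^t$ is at most $-3\ell_{\min}w_t\|z^t-x^t\|^2$. Finally, $\|\bar z-x\|^2\le\sum_lp_l\|z^l-x\|^2$. ∎

Next we show that every chain keeps pace with the effective time.

**Proposition 2.** *Let Assumptions 1–3 hold and $T_i(k)\ge10/\ell_{\min}$. After $k$ rounds of Algorithm 1, the newest chain of player $i$ satisfies $s_t\ge T_i(k)/84$.*

*Proof.* Put $\tilde\sigma_t=(\sigma_{3t}-2/\ell_{\min})_+$. We show by induction that $s_t\ge\tilde\sigma_t/42$ along every chain.

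Consider step $t$, and write $a_j=a_j(3t-1)$. If $a_j\ge1$, then $[j,a_j]$ precedes this step by Lemma 1(iii). So if some $F_j(x^0)$ is unknown, then $a_j=0$, and (3) gives $\tilde\sigma_t=0$.

Suppose now that all $F_j(x^0)$ are known. Each earlier point $x^l$ of the chain was confirmed. By Lemma 1(iii), player $j$ evaluates $F_j(x^l)$ no later than round $r_{3l+3}(j)$. This value is known at step $t$ if $3l+3\le a_j$. Hence $3q_j\ge a_j-5$, and (3) gives
$$\tilde\sigma_t-\tilde\sigma_{q_j}\le\theta_j(3t-1)+6h. \tag{10}$$
By (2) and Minkowski's inequality, $\sum_j\ell_j^2(\tilde\sigma_t-\tilde\sigma_{q_j})^2\le7^2$. Lemma 2 with $\eta=1/6$ completes the induction.

For $t=\lfloor M_i(k)/3\rfloor$ we have $\tilde\sigma_t\ge T_i(k)-5/\ell_{\min}\ge T_i(k)/2$. ∎

We turn to the tools for the lower bounds. Consider a finite set of *nodes*, each attached to an event and owned by the player of that event. Nodes attached to $(i,r)$ and $(j,s)$ are *linkable* if
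$$i\ne j,\qquad r\le\rho_i(j,s),\qquad s\le\rho_j(i,r).$$
A matrix $B$ indexed by nodes is *admissible* if its nonzero entries occur only at linkable pairs. We write $B_i$ for the rows owned by player $i$.

The next lemma turns such a matrix into a game in which no node can be discovered ahead of its event. It is proved in Appendix A.

**Lemma 3.** *Let $B$ be admissible, and let the vector $b$ be supported on nodes attached to round 1. Let $\mu\ge0$ and $\nu$ satisfy*
$$\nu-\big\||\operatorname{sym}B|\big\|>\mu,\qquad \nu+\big\||B_i|\big\|<\ell_i\quad\text{for all }i.$$
*Fix an algorithm, a horizon $k$, radii $R_i>0$ and $\epsilon>0$. There is a random linear isometry $U$, which maps the coordinates owned by $i$ into the action space of $i$, and a game determined by $U$, with the following properties.*

*(i) $x^0=0$, and $\Omega_i$ is the ball of radius $R_i$ about $0$. Assumptions 1 and 2 hold with $R^2=\sum_iR_i^2$, and $F$ is $\mu$-strongly monotone.*

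*(ii) $\|F(U\zeta)-U(\nu\zeta+B\zeta-b)\|\le\epsilon$ for all $\zeta$.*

*(iii) With probability at least $1-\epsilon$, the estimate $y$ of each player $i$ after $k$ rounds satisfies $|(U^{\mathrm T}y)_v|\le\epsilon$ for all nodes $v$ whose event does not precede $(i,k+1)$.*

The following proposition supplies the matrix.

**Proposition 3.** *Let Assumption 3 hold and $\max_i\pi_i\le1/4$. Fix a set $S$ of players with $1/3\le\pi(S)\le2/3$. Let $m_0<m_1$ and*
$$\Theta\ge\sigma_{m_1}-\underline\sigma,\qquad\text{where }\ \underline\sigma=\min_i\sigma_{a_i(m_0+1)} .$$
*Then there are an admissible skew-symmetric matrix $A$ and vectors $z>0$, $b\ge0$, $b'\ge0$ such that*
$$Az=b-b',\qquad\langle b,z\rangle=\langle b',z\rangle=1,\qquad\big\||A_i|\big\|\le\ell_i/4,$$
$$\|z\|^2\le C_0\Theta,\qquad\|b\|^2\le1/\Theta,\qquad\|b'\|^2\le1/\Theta,$$
*where $C_0=129\cdot256$. The vector $b$ is supported on nodes attached to $[j,m_0]$ with $j\in S$. The vector $b'$ is supported on nodes attached to $[j,m_1]$ with $j\notin S$.*

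*Proof.* **Step 1: an electrical network on the levels.** Player $i$ contributes the edges
$$E_i=\{(i,a,m):\ m_0\le a<m\le m_1,\ a\ge a_i(m)\},$$
where $(i,a,m)$ joins the levels $a$ and $m$. For edge weights $\lambda\ge0$, put
$$u_m(\lambda)=\max_i\sum_{e\in E_i,\ e\ni m}\lambda_e,\qquad \mathcal E(\lambda,\psi)=\sum_{e=(i,a,m)}\ell_i^2\lambda_e(\psi_m-\psi_a)^2 .$$
Here the potential $\psi$ takes values in $[0,1]$, with $\psi_{m_0}=0$ and $\psi_{m_1}=1$. We claim that for every such $\psi$ there is $\lambda$ with
$$\sum_mu_m(\lambda)\le3,\qquad\mathcal E(\lambda,\psi)\ge\frac1{96\Theta^2}. \tag{11}$$

Let $\bar\psi$ be the running maximum of $\psi$, extended by zero below $m_0$, and let $\Delta_m=\bar\psi_m-\bar\psi_{m-1}$. For $t\in(0,1]$, let $m(t)$ be the first level with $\psi_m\ge t$, and put
$$t_i=\tfrac12\big(t+\bar\psi_{a_i(m(t))}\big).$$
Since $\bar\psi_{a_i(m(t))}<t_i<t$, the edge $e_i(t)=(i,\,m(t_i)-1,\,m(t))$ belongs to $E_i$. The potential rises along it by at least $t-t_i$.

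For $e\in E_i$, let $\lambda_e$ be the measure of $\{t:e_i(t)=e\}$. The edges of $E_i$ ending at $m$ have total weight $\Delta_m$. Those starting at $m-1$ have total weight at most $2\Delta_m$, because $t_i-t/2$ is nondecreasing in $t$. This proves the first inequality in (11).

For the second, integration over each interval $(\bar\psi_{m-1},\bar\psi_m]$ gives
$$\mathcal E(\lambda,\psi)\ge\sum_i\ell_i^2\int_0^1(t-t_i)^2\,dt\ge\frac{\bar P}{12},$$
where
$$\bar P=\sum_m\Delta_mP_m,\qquad P_m=\sum_i\ell_i^2\big(\bar\psi_m-\bar\psi_{a_i(m)}\big)^2 .$$
Call $m$ *good* if $P_m\le2\bar P$. By Markov's inequality, the increments $\Delta_m$ at good levels sum to at least $1/2$. Put
$$\chi_m=\underline\sigma+(2\bar P)^{-1/2}\sum_{l\le m,\ l\text{ good}}\Delta_l .$$
At a good level, $\sum_i\ell_i^2(\chi_m-\chi_{a_i(m)})^2\le1$. At any other level, $\chi_m=\chi_{m-1}$. Also $\underline\sigma\le\sigma_{m_0}$, and $\underline\sigma\le\sigma_{a_i(m)}$ for $m>m_0$. Lemma 2 and induction give $\chi_{m_1}\le\sigma_{m_1}$. Thus $\bar P\ge1/(8\Theta^2)$, which proves (11).

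The function $\mathcal E$ is linear in $\lambda$ and convex in $\psi$, and both variables range over compact convex sets. By the minimax theorem [19], one $\lambda$ satisfies (11) for all $\psi$. Multiply this $\lambda$ by $\Theta$.

By the Dirichlet and Thomson principles [20], the least energy of a unit flow is the reciprocal of $\min_\psi\mathcal E(\lambda,\psi)$. So there is a signed unit flow $f$ from $m_0$ to $m_1$, supported where $\lambda_e>0$, with
$$\sum_mu_m\le3\Theta,\qquad\sum_i\sum_{e\in E_i}\frac{f_e^2}{\ell_i^2\lambda_e}\le96\Theta. \tag{12}$$
Discard the edges with $f_e=0$. Since $\sum_{e\in E_i}\lambda_e\le\frac32\Theta$, Cauchy–Schwarz gives $\sum_e|f_e|\le12\Theta\|\ell\|$. Put
$$\phi_m=\sum_{e\ni m}|f_e|,\qquad\bar u_m=u_m+h\phi_m+3\Theta\,\mathbf 1_{m\in\{m_0,m_1\}} .$$
Then $\sum_m\bar u_m\le33\Theta$.

**Step 2: lifting the flow to the players.** For each level with $\bar u_m>0$ and each player $j$, create a *level node* $(j,m)$ attached to $[j,m]$. For each edge $e=(i,a,m)$, create an *edge node* $e$ attached to $[i,a+1]$. Set
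$$z_{(j,m)}=16\sqrt{\pi_j\bar u_m},\qquad z_e=\frac{16|f_e|}{\ell_i\sqrt{\lambda_e}} .$$
By (12), $\|z\|^2\le C_0\Theta$.

Distinct level nodes of the same level are linkable by Lemma 1(i). For $e=(i,a,m)$, let $J_e^-$ and $J_e^+$ be the sets of players $j$ for which $e$ is linkable with $(j,a)$ and with $(j,m)$, respectively.

Lemma 1(i),(ii) gives $\pi(J_e^-)\ge\frac13-\frac14=\frac1{12}$. If $a+1=m$, then $J_e^+$ contains every $j\ne i$. Otherwise $a_i(m)<a+1\le m-1$, so $[i,a+1]\not\prec[j,m]$ on a set of weight at least $2/3$. By Lemma 1(i), every $j\neq i$ in this set lies in $J_e^+$. In both cases $\pi(J_e^+)\ge\frac1{12}$.

Define an antisymmetric flow $\Phi$ on the nodes as follows.

* Send $f_e\pi_j/\pi(J_e^-)$ from $(j,a)$ to $e$ for each $j\in J_e^-$.
* Send $f_e\pi_j/\pi(J_e^+)$ from $e$ to $(j,m)$ for each $j\in J_e^+$.
* Inject $\pi_j/\pi(S)$ at $(j,m_0)$ for $j\in S$, and withdraw $\pi_j/(1-\pi(S))$ at $(j,m_1)$ for $j\notin S$.

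This leaves a surplus $\pi_j\beta_{j,m}$ at $(j,m)$. Since $f$ is a unit flow, $\sum_j\pi_j\beta_{j,m}=0$. Since $\phi_m\ge1$ at the two end levels, $|\beta_{j,m}|\le15\phi_m$. We remove the surpluses by setting
$$\Phi_{(j,m),(j',m)}=\pi_j\pi_{j'}(\beta_{j,m}-\beta_{j',m}).$$

Let $A_{vw}=\Phi_{vw}/(z_vz_w)$. Let $b_v$ and $b'_v$ be the injection and the withdrawal at $v$, divided by $z_v$. Then $A$ is admissible and skew-symmetric, and $\langle b,z\rangle=\langle b',z\rangle=1$. Conservation of flow is the identity $Az=b-b'$. Also $\|b\|^2=1/(256\,\pi(S)\,\bar u_{m_0})\le1/\Theta$, and likewise for $b'$.

**Step 3: the row norms.** For $e\in E_i$ and an endpoint $m$ of $e$, the construction gives
$$256\,|A_{e,(j,m)}|\le12\ell_i\sqrt{\pi_j\lambda_e/\bar u_m},\qquad256\,|A_{(j,m),(j',m)}|\le30\ell_j\sqrt{\pi_{j'}} .$$
Let $Y_i$ have the entries $\sqrt{\lambda_e/\bar u_m}\,\mathbf 1_{m\in e}$ for $e\in E_i$. Its rows have two nonzero entries and its columns have norm at most $1$. Hence $\|Y_i\|\le\sqrt2$. The map $\zeta\mapsto(\sum_j\sqrt{\pi_j}\,\zeta_{(j,m)})_m$ has norm $1$. We can now bound the three blocks of $256|A_i|$.

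* The rows of the edge nodes of $i$ have norm at most $12\sqrt2\,\ell_i$.
* The rows of the level nodes of $i$, restricted to edge columns, are dominated by $12\sqrt{\pi_i}\,[\ell_1Y_1^{\mathrm T},\dots,\ell_nY_n^{\mathrm T}]$. This matrix has norm at most $12\sqrt{2\pi_i}\,\|\ell\|=12\sqrt2\,\ell_i$.
* The same rows, restricted to level columns, have norm at most $30\ell_i$.

The total is at most $64\ell_i$, as required. ∎

### 4.1 Monotone Case

**Theorem 1.** *Fix a graph sequence satisfying Assumption 3, a player $i$ and a horizon $k$. Let $T=T_i(k)$.*

*(a) Let Assumptions 1 and 2 hold, let $F$ be monotone on $\Omega$, and let $T\ge10/\ell_{\min}$. After $k$ rounds of Algorithm 1, the average held by player $i$ satisfies*
$$g(\tilde x^t)\le168\,R^2/T .$$

*(b) Let $\max_j\pi_j\le1/4$. For every distributed algorithm, even one that knows the graph sequence and $k$, there is a monotone game of sufficiently high dimension satisfying Assumptions 1 and 2 in which the estimate $y$ of player $i$ after $k$ rounds satisfies*
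$$\mathbb E\,g(y)\ge c\,R^2/T .$$

*Proof.* (a) By (6), the update of $\omega^t$ and induction,
$$\sum_l\omega_l^t\langle F(x^l),x^l-x\rangle+V_t(x)\le V_0(x)\le R^2\qquad\text{for all }x\in\Omega.$$
Let $W_t=\sum_l\omega^t_l$. Monotonicity gives $g(\tilde x^t)\le R^2/W_t$. Further,
$$W_t-W_{t-1}=w_t-\sum_lp_l(W_{t-1}-W_l).$$
By (5) and induction, $w_t/2\le W_t-W_{t-1}\le w_t$. Hence $W_t\ge s_t/2$, and Proposition 2 gives the claim.

(b) Apply Proposition 3 with $m_0=0$, $m_1=M_i(k)+1$ and $\Theta=T$. Put $s=R/\|z\|$. Apply Lemma 3 with $B=A$, the vector $sb$, $\mu=0$, a small $\nu>0$, and the radii $R_j=s\|z_j\|$, where $z_j$ is the part of $z$ owned by $j$.

By Lemma 1(i), no event $[j,m_1]$ precedes $(i,k+1)$. So, with probability at least $1-\epsilon$, the coordinates of $U^{\mathrm T}y$ on the support of $b'$ are at most $\epsilon$ in absolute value. The point $x=sUz$ lies in $\Omega$, and $F(x)=-sUb'+O(\nu+\epsilon)$. On that event,
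$$g(y)\ge\langle F(x),y-x\rangle=s^2\langle b',z\rangle-O(\nu+\epsilon)\ge\frac{R^2}{C_0T}-O(\nu+\epsilon).$$
Since $g\ge0$, the expectation over $U$ and the seed is at least $R^2/(2C_0T)$ for small $\nu$ and $\epsilon$. Some fixed $U$ therefore gives the same bound. ∎

### 4.2 Restricted Strongly Monotone Case

The same run of Algorithm 1 converges geometrically when (1) holds.

**Theorem 2.** *Fix a graph sequence satisfying Assumption 3, a player $i$ and a horizon $k$. Let $T=T_i(k)$.*

*(a) Let Assumptions 1 and 2 hold, let (1) hold with $0<\mu\le\ell_{\min}$, and let $T\ge10/\ell_{\min}$. After $k$ rounds of Algorithm 1, the last point held by player $i$ satisfies*
$$\|x^t-x^*\|^2\le2e^{-\mu T/336}\|x^0-x^*\|^2 .$$

*(b) Let $\max_j\pi_j\le1/4$ and $\ell_{\min}\ge5C_0\mu>0$. For every distributed algorithm, even one that knows the graph sequence, $k$ and $\mu$, there is a $\mu$-strongly monotone game of sufficiently high dimension, with $x^*\neq x^0$, satisfying Assumption 1 for some $R$ and Assumption 2, in which the estimate $y$ of player $i$ after $k$ rounds satisfies*
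$$\mathbb E\|y-x^*\|\ge e^{-C(1+\mu T)}\|x^0-x^*\| .$$

*Proof.* (a) Write $V_t=V_t(x^*)$. We have
$$\langle F(x^t),x^t-x^*\rangle\ge\mu\|x^t-x^*\|^2,\qquad V_t\le\|z^t-x^t\|^2+\tfrac32\|x^t-x^*\|^2 .$$
Thus (6) implies $(1+\frac23\mu w_t)V_t\le\sum_lp_lV_l$.

Let $\kappa=\mu/4$, and suppose that $V_l\le e^{-\kappa s_l}V_0$ for $l<t$. If $p_l>0$, then $\kappa(s_t-s_l)\le1/24$. Using $e^u\le1+2u$ on $[0,1]$ and (5), we get
$$\sum_lp_le^{-\kappa s_l}\le e^{-\kappa s_t}e^{\kappa w_t}(1+\kappa w_t)\le e^{-\kappa s_t}\big(1+\tfrac83\kappa w_t\big).$$
Hence $V_t\le e^{-\kappa s_t}V_0$ for all $t$. Now use $V_0=\|x^0-x^*\|^2$ and Proposition 2.

(b) We connect several matrices from Proposition 3 in series. Put $\nu=5\mu/4$ and $\Theta=1/(\nu C_0)$, so that $1/\ell_{\min}\le\Theta/4$.

Split the levels from $0$ to $M_i(k)+1$ greedily into maximal consecutive stages over which $\sigma$ increases by at most $\Theta/2$. Adjacent stages share an endpoint. By (3), each stage satisfies the hypothesis of Proposition 3, and there are $N\le1+4T/\Theta$ stages. Let $(A^l,z^l,b^l,b'^l)$ be the data of stage $l$, on disjoint node sets and with the same set $S$.

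Within one stage, let $v=(\nu I+A)^{-1}b$. Skew-symmetry gives $\langle b,v\rangle=\nu\|v\|^2$. Taking the inner product of $\nu v+Av=b$ with $z$, we obtain
$$\langle b',v\rangle=1+\nu\|v\|^2-\nu\langle z,v\rangle\ge1-\frac\nu4\|z\|^2\ge\frac34. \tag{13}$$

Put $\eta=\mu\Theta/8=1/(10C_0)$. Let $B$ have the diagonal blocks $A^l$ and the subdiagonal blocks $-\eta\,b^{l+1}(b'^l)^{\mathrm T}$. The latter join nodes of the same level with different owners, so $B$ is admissible. Moreover,
$$\big\||\operatorname{sym}B|\big\|\le\mu/8,\qquad\big\||B_j|\big\|\le\ell_j/4+\mu/8 .$$
So the hypotheses of Lemma 3 hold for $B$, $b^1$, $\nu$ and $\mu$.

Let $\zeta$ solve $(\nu I+B)\zeta=b^1$. Then $\|\zeta\|\le1/(\mu\sqrt\Theta)$. Applying (13) stage by stage gives $\langle b'^N,\zeta\rangle\ge(3\eta/4)^N$. The restriction of $\zeta$ to the support of $b'^N$ therefore has norm at least
$$\sqrt\Theta\,(3\eta/4)^N\ge8\eta\,(3\eta/4)^N\|\zeta\|. \tag{14}$$

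Apply Lemma 3 with all radii equal to $\|\zeta\|$. Then $U\zeta\in\Omega$ and $\|F(U\zeta)\|\le\epsilon$, so strong monotonicity gives $\|x^*-U\zeta\|\le\epsilon/\mu$. As in Theorem 1(b), with probability at least $1-\epsilon$ the coordinates of $U^{\mathrm T}y$ on the support of $b'^N$ are at most $\epsilon$ in absolute value.

For small $\epsilon$, (14) shows that the expected relative error is at least $4\eta(3\eta/4)^N$. Since $N\le1+5C_0\mu T$, fixing a suitable $U$ completes the proof. ∎

**Remark 2.** An estimate of the joint action corresponds to a row of the estimation matrix in [1]. Under (1), the squared error of the action assembled from the players' own blocks is at most the sum of their squared errors. In a merely monotone game, different estimates may approximate different equilibria. To play a common one, the players can adopt one player's estimate, at the cost of one more broadcast. The proofs of both lower bounds also apply to the assembled action, with $T=\max_iT_i(k)$.

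## 5 Examples

We evaluate the effective time in two cases. The first contains the setting of [1].

Consider a fixed strongly connected directed graph. Let $d_{ij}$ be the distance from $j$ to $i$, with $d_{ii}=1$. Put $D=\max_{i,j}d_{ij}$ and
$$\bar d=\Big(\sum_{i,j}\pi_i\pi_jd_{ij}^2\Big)^{1/2}.$$
Appendix B shows that, for $k\ge2D$,
$$\frac{k}{20\|\ell\|\bar d}\le T_i(k)\le\frac{26k}{\|\ell\|\bar d}. \tag{15}$$

**Corollary 1.** *Let $n\ge4$, let $\ell_i=L$ for all $i$, and let the graph be fixed and strongly connected. Take the worst case over all action dimensions. As $k\to\infty$, the optimal gap in monotone games is*
$$\Theta\big(L\sqrt n\,\bar d\,R^2/k\big).$$
*If $\gamma=L/\mu\ge5C_0$, the optimal relative error in strongly monotone games, and in restricted strongly monotone games, is*
$$\exp\Big\{-\Theta\Big(\frac{k}{\gamma\sqrt n\,\bar d}\Big)\Big\}.$$
*The implied constants are absolute, and Algorithm 1 attains both rates.*

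Since $\bar d\le n$, this improves the time constant $\gamma^2n^2$ of [1] in both parameters on every graph. It can also beat the diameter. A clique with an attached path of length $n^{1/3}$ has $\bar d=O(1)$.

The second example is time-varying. Let $\ell_i=L$, and let $q\le n/3$ players be isolated, except in every $H$-th round, when the graph is complete. The other players always communicate with one another.

For $m\ge H$, the connected players have $m-a_i(m)=1$, and the isolated ones have $H\le m-a_i(m)<2H$. Comparing (2) with linear sequences gives, for large $k$,
$$T_i(k)=\Theta\Big(\frac{k}{L\sqrt{n+qH^2}}\Big).$$
The time constant of Algorithm 1 is thus $O(\gamma\sqrt{n+qH^2})$, whereas the synchronizer gives $O(\gamma\sqrt n\,H)$. One player that is reachable only once every $\sqrt n$ rounds costs Algorithm 1 a constant factor. It costs the synchronizer a factor $\sqrt n$.

## 6 Conclusion

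For monotone games with Lipschitz partial gradients, the recursion (2) determines the optimal rate on each sequence of communication graphs, under the conditions of Theorems 1 and 2. This rate is attained without knowledge of the graphs. Our lower bounds need high-dimensional actions and do not exclude faster methods for scalar actions. We have also not addressed limits on message size, and have not optimized the constants.

## References

1. T. Tatarenko and A. Nedić. Fast distributed Nash equilibrium seeking in monotone games. arXiv:2507.11703, 2025.
2. F. Facchinei and J.-S. Pang. *Finite-Dimensional Variational Inequalities and Complementarity Problems.* Springer, 2003.
3. A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.*, 15(1):229–251, 2004.
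4. G. Kotsalis, G. Lan, and T. Li. Simple and optimal methods for stochastic variational inequalities, I: Operator extrapolation. *SIAM J. Optim.*, 32(3):2041–2073, 2022.
5. T. Tatarenko, W. Shi, and A. Nedić. Geometric convergence of gradient play algorithms for distributed Nash equilibrium seeking. *IEEE Trans. Automat. Control*, 66(11):5342–5353, 2021.
6. M. Bianchi and S. Grammatico. Fully distributed Nash equilibrium seeking over time-varying communication networks with linear convergence rate. *IEEE Control Syst. Lett.*, 5(2):499–504, 2021.
7. D. T. A. Nguyen, D. T. Nguyen, and A. Nedić. Distributed Nash equilibrium seeking over time-varying directed communication networks. *IEEE Trans. Control Netw. Syst.*, 2025.
8. B. Awerbuch. Complexity of network synchronization. *J. ACM*, 32(4):804–823, 1985.
9. Y. Censor and Y. Shehu. Minimax round complexity of delayed first-order methods for monotone variational inequalities. arXiv:2612.09460, 2026.
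10. R. Luo, A. Rodomanov, and S. U. Stich. Efficient gradient methods for distributed saddle problems. arXiv:2605.18604, 2026.
11. B. Ford. Threshold logical clocks for asynchronous distributed coordination and consensus. arXiv:1907.07010, 2019.
12. H. Attiya and J. Welch. *Distributed Computing: Fundamentals, Simulations, and Advanced Topics.* Second edition, Wiley, 2004.
13. X. Wu, S. Magnússon, H. R. Feyzmahdavian, and M. Johansson. Delay-adaptive step-sizes for asynchronous learning. *ICML*, 2022.
14. G. Flaspohler et al. Online learning with optimism and delay. *ICML*, 2021.
15. H. Mania et al. Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM J. Optim.*, 27(4):2202–2229, 2017.
16. B. Woodworth, J. Wang, A. Smith, B. McMahan, and N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. *NeurIPS*, 2018.
17. K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*, 2017.
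18. A. Tyurin. Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics. *ICLR*, 2025.
19. M. Sion. On general minimax theorems. *Pacific J. Math.*, 8:171–176, 1958.
20. P. G. Doyle and J. L. Snell. *Random Walks and Electric Networks.* MAA, 1984.

## Appendix A. Proof of Lemma 3

**The game.** For a small $\delta>0$, let $\varphi(r)=\min\{1,(1+\delta\ln(r/\delta))_+\}$. This function vanishes for $r\le\delta_0=\delta e^{-1/\delta}$ and equals $1$ for $r\ge\delta$. It satisfies $|r\varphi'(r)|\le\delta$ almost everywhere. Define
$$G_v(\zeta)=\sum_w\varphi\Big(\sqrt{\zeta_v^2+\zeta_w^2}\Big)B_{vw}\zeta_w .$$
The map $G$ is Lipschitz, and $G(\zeta)=B\zeta+O(\delta)$ uniformly in $\zeta$. Almost everywhere, its Jacobian is within $O(\delta)$ of a matrix $[X_{vw}B_{vw}]$ with $X_{vw}=X_{wv}\in[0,1]$. These error terms depend only on $B$.

Give each node $v$ its own copy of $\mathbb R^d$, inside the action space of its owner. In it, draw a uniform unit vector $\mathbf u_v$, independently across nodes. Put $U\zeta=\sum_v\zeta_v\mathbf u_v$ and
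$$F(x)=\nu x+U\big(G(U^{\mathrm T}x)-b\big).$$
For small $\delta$, property (ii) holds. By the strict inequalities in the hypothesis, $F$ is $\mu$-strongly monotone and $F_i$ is $\ell_i$-Lipschitz, on the whole space.

Among the coordinates of its owner, $G_v$ depends only on $\zeta_v$. Integrating in these coordinates separately gives a cost $J_i$ with $\nabla_iJ_i=F_i$. It is convex in $x_i$ by monotonicity. This proves (i).

**An ideal run.** Run the algorithm with modified answers: in round $r$, omit the terms $\mathbf u_v(G_v-b_v)$ of all nodes attached to later rounds. Regard the final estimates as queries of round $k+1$. The total number of queries has a bound $K$ that does not depend on $d$.

Call an event *blind* to a node $w$ if the event of $w$ does not precede it. Any event preceding a blind event is itself blind, and its modified answers omit the term with $\mathbf u_w$. These answers depend on $\mathbf u_w$ only through its inner products with the queries.

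Condition on the seed and on all the other unit vectors. The queries at blind events then form an adaptive sequence of at most $K$ linear measurements of $\mathbf u_w$. Orthonormalize their components in the copy of $\mathbb R^d$ belonging to $w$. By rotational invariance, the successive coordinates of $\mathbf u_w$ in this basis are distributed as its coordinates in a fixed basis. Its projection onto their span thus has expected squared norm at most $K/d$.

All queries lie in the bounded set $\Omega$. By Markov's inequality and a union bound, for large $d$ the following holds with probability at least $1-\epsilon$:
$$|\langle\mathbf u_w,x\rangle|\le\min\{\epsilon,\delta_0/2\}\quad\text{for all }w\text{ and all queries }x\text{ at events blind to }w. \tag{16}$$

**The true run.** Suppose that (16) holds. Consider a query at $(i,r)$ and an omitted node $v$, attached to $(i,r')$ with $r'>r$. Then $b_v=0$, and $(i,r)$ is blind to $v$.

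If $B_{vw}\ne0$, linkability shows that the event of $w$ reaches $i$ no earlier than round $r'$. So $(i,r)$ is blind to $w$ as well. By (16), every cutoff in $G_v$ vanishes.

The omitted terms are therefore zero. By induction over the rounds, the true run coincides with the ideal one, and (16) gives (iii). ∎

## Appendix B. Proof of the Bounds (15)

Put $\delta_{ij}=d_{ij}+d_{ji}$. By Lemma 1(i), $r_m(i)\le r_m(j)+d_{ij}$.

**Lower bound.** By averaging, some player $o$ has $\sum_j\pi_j\delta_{jo}^2\le4\bar d^2$. The set $\mathcal B=\{j:\delta_{jo}\le4\bar d\}$ has weight at least $3/4$. Hence $r_{m+1}(o)\le r_m(o)+4\bar d$. We claim that
$$r_m(o)-r_{a_i(m)}(o)\le\delta_{io}+8\bar d. \tag{17}$$

Let $a=a_i(m)+1$. The case $a=m$ is clear. Otherwise, some $j\in\mathcal B$ has $[i,a]\not\prec[j,m]$, and then
$$r_m(o)\le r_m(j)+d_{oj}\le r_a(i)+d_{oi}+\delta_{jo}\le r_a(o)+\delta_{io}+4\bar d .$$
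This proves (17). Lemma 2 and Minkowski's inequality now give $\sigma_m\ge(r_m(o)-1)/(10\|\ell\|\bar d)$. For $m=M_i(k)+1$ we have $r_m(o)-1\ge k-D\ge k/2$.

**Upper bound.** Let $M$ be the level of the player in question after $k$ rounds, and let $X=\sigma_M-\sigma_1$. Its effective time is at most $X+2h$, so we may assume $X>0$. All players have $r_M(j)\le2k$.

Fix a pair $i,j$. Let $m_0=1$, and let $m_{l+1}$ be the least $m$ with $a_i(m-1)\ge m_l$ and $a_j(m-1)\ge m_l$. By Lemma 1(iii), $[i,m_l]\prec[j,m_{l+1}]$ and $[j,m_l]\prec[i,m_{l+1}]$. So $r_{m_l}(i)+r_{m_l}(j)$ grows by at least $\delta_{ij}$ with each $l$. The levels $m_l$ therefore split $(1,M]$ into at most $5k/\delta_{ij}$ pieces.

Put $\vartheta_i(m)=h+\theta_i(m-2)$, with $\theta_i(0)=0$. By (2), $\sum_i\pi_i\vartheta_i(m)^2\le4h^2$. For $m_l<m\le m_{l+1}$, the minimality of $m_{l+1}$ and (3) give
$$\sigma_m-\sigma_{m_l}\le\vartheta_i(m)+\vartheta_j(m).$$
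Let $X_l$ be the increase of $\sigma$ over piece $l$. Comparison with an integral and convexity yield
$$\sum_{m=2}^M(\sigma_m-\sigma_{m-1})\big(\vartheta_i(m)+\vartheta_j(m)\big)^2\ge\frac13\sum_lX_l^3\ge\frac{X^3\delta_{ij}^2}{75k^2}.$$
Averaging with the weights $\pi_i\pi_j$ gives $16h^2X\ge2X^3\bar d^2/(75k^2)$. Thus $X\le25hk/\bar d$. Finally, $2h\le hk/\bar d$. ∎

## Appendix C. More Details on Remark 1

Modify Algorithm 1 in two ways.

* For each generation, the shared seed provides an independent sequence of players drawn independently from $\pi$. A player extends the chain of the first one that it can confirm.
* A player evaluates its gradient only on the chains that it builds itself, each point once.

**Proposition 4.** *Under Assumptions 1–3, each player of this variant makes at most $k$ evaluations in $k$ rounds, in expectation. For each $i$, $k$ and $\beta\in(0,1)$, under the hypotheses of Theorem 1(a) or 2(a), the corresponding bound holds with probability at least $1-\beta$ when $T$ is replaced in it by $\sqrt\beta\,T/5$.*

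*Proof.* Call generation $l\ge1$ *lucky* if the first candidate for being extended from generation $l$ lies in $\mathcal C_{3l}$. Call generation $0$ lucky too. By Lemma 1(iv), generations are lucky independently, each with probability at least $1/2$. If $l$ is lucky, all chains of later generations agree up to index $l$.

Let $Z_l$ be the distance from $l$ back to the last lucky generation not exceeding $l$. Then $\mathbb P(Z_l\ge j)\le2^{-j}$, so $\mathbb EZ_l\le1$ and $\mathbb EZ_l^2\le3$.

A player's chain of generation $1$ has one new point, and its chain of generation $t\ge2$ has at most $2+Z_{t-2}$. It builds at most $(k-1)/3$ chains in rounds $1,\dots,k$. Counting $x^0$ as well gives the first claim.

In the proof of Proposition 2, put $l_j=(\lfloor a_j/3\rfloor-1)_+$. We now have $q_j\ge l_j-Z_{l_j}$. The right side of (10) increases by $3hZ_{l_j}$, so its $\ell$-weighted norm is at most $7+3Y_t$, where
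$$Y_t^2=\sum_j\pi_jZ_{l_j}^2,\qquad\mathbb EY_t^2\le3 .$$

Let $\Lambda=\sqrt{6/\beta}$, and delete the increments of $\tilde\sigma$ at the steps $l$ with $Y_l>\Lambda$. Each step is deleted with probability at most $\beta/2$. By Markov's inequality, with probability at least $1-\beta$ at least half of $\tilde\sigma_t$ remains. Lemma 2, applied to the remaining increments, gives
$$s_t\ge\frac{\tilde\sigma_t}{12(7+3\Lambda)}\ge\frac{\sqrt\beta\,T}{360}.$$
Proposition 1 holds for every chain, so this bound can replace Proposition 2 in both proofs. ∎
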